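# MIS on the fly when nodes can count their neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the fly model of Afek, Alon and Bar-Joseph, a node joins a maximal independent set (MIS) when it beeps and none of its neighbors does. Nodes do not know their degrees, and the best preset schedule of beeping probabilities takes $\Theta(\log^2 n)$ rounds. We ask what is gained if every node is told its current degree for free and beeps with a probability that is a fixed function of that degree. We show that the best such rule takes $\Theta((\log n/\log\log n)^2)$ rounds. The upper bound is attained by Luby's algorithm with its tie-breaking removed. The lower bound holds for all functions of the degree on a single graph. It also holds for algorithms with arbitrary memory and feedback, provided that their probabilities stay within a polylogarithmic factor of the inverse degree. Finally, we show that preset schedules still need $\Omega(\log^2 n)$ rounds when anonymous nodes know the entire initial network.

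# 1 Introduction

A cell in a developing tissue can sense that a neighbor is signaling, but it has no reliable way to count its neighbors. The cells that give rise to the sensory bristles of the fly nevertheless arrange themselves into a maximal independent set [1]. Afek, Alon and Bar-Joseph [2] studied a distributed model of this process. Each undecided node beeps with some probability. A node that beeps alone in its neighborhood is selected and inhibits its neighbors. Since the degrees are unknown, the algorithms of [2] try about $\log n$ probabilities about $\log n$ times each. The same paper proves that $\Omega(\log^2 n)$ rounds are necessary when all nodes follow a common schedule.

It is tempting to blame the extra logarithm on the unknown degrees. The hard graph of [2] is a union of regular graphs of different degrees. It is solved in $O(\log n)$ rounds once a node of degree $d$ beeps with probability $1/(2d)$. Luby's algorithm [9] uses this same probability and takes $O(\log n)$ rounds on every graph. However, it settles a collision in favor of the node of higher degree, whereas two colliding beeps both fail.

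We show that knowing the degree removes very little of the extra logarithm. Call an algorithm a *degree rule* if the beeping probability of a node is a function of its current number of undecided neighbors, with the same function in every round.

* The degree rule $1/(2d)$ terminates in $O((\log n/\log\log n)^2)$ rounds with high probability (Theorem 1).
* There is one graph on which every degree rule needs $\Omega((\log n/\log\log n)^2)$ rounds (Theorem 3).

Thus exchanging the common schedule for exact, continually updated degrees improves the bound of [2] by a factor of $\Theta((\log\log n)^2)$.

The lower bound follows from a more general one (Theorem 2). Suppose that the probabilities are chosen in any way, even by a controller that sees the whole execution, but stay within a factor $K$ of the inverse current degree. Then $\Omega(\log^2 n/\log^2(K\log n))$ rounds are needed. The bound of [2] comes from a few components that are unlucky for a long time. Ours comes from the typical behavior of a graph in which many parts are forced to run one after another.

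Section 6 treats knowledge that is given only at the start. We extend the $\Omega(\log^2 n)$ bound of [2] to vertex-transitive graphs, so it holds even if each anonymous node chooses its schedule after seeing the whole network. Rules that use both the round number and the current degree are covered only under the condition of Theorem 2.

# 2 Related work

Luby [9] and Alon, Babai and Itai [4] gave $O(\log n)$ round MIS algorithms in which the degrees determine both the marking probabilities and the outcome of conflicts. Peleg [10] describes an $O(\log^2 n)$ round algorithm in which both parties to a conflict withdraw. There a node uses the largest degree in its vicinity rather than its own. We know of no earlier analysis of Luby's probabilities without tie-breaking, and of no superlogarithmic lower bound that applies to all degree rules.

The algorithms of [1, 2] were extended to further wake-up and collision models in [3]. Scott, Jeavons and Xu [11] proved the $\Omega(\log^2 n)$ bound for common schedules on a union of cliques. They also showed that $O(\log n)$ rounds suffice if a node halves its probability after hearing a beep and doubles it after silence. Ghaffari [6] analyzed related dynamics for message passing. Theorem 2 implies that such feedback does more than estimate the degree: to finish in $O(\log n)$ rounds on all graphs, the probabilities must sometimes differ from $1/d$ by a factor of $2^{\Omega(\sqrt{\log n})}$. For unrestricted message passing, Khoury and Schild [7] recently proved a lower bound of $\Omega(\log n/\log\log n)$.

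We use several earlier ideas. Lemma 1 is the argument of [11, Lemma 4]. The $\log\log$ savings in Section 4 come from balancing a large drop in degree against a small amount of other progress, as in the vertex cover algorithm of Bar-Yehuda, Censor-Hillel and Schwartzman [5]. Classes of geometrically varying sizes joined by regular bipartite graphs appear in the lower bound of Kuhn, Moscibroda and Wattenhofer [8], where they serve an indistinguishability argument. Section 6 uses the broadcast failures and the averaging over scales of [2].

# 3 Model

The network is a graph with $n$ nodes, and $N(v)$ is the neighborhood of $v$. Logarithms are to base 2. We use the fly model with collision detection.

1. **Synchronous steps.** All nodes start together and are initially *active*. A step consists of two exchanges, so steps and rounds differ by a constant factor.
2. **First exchange.** Each active node $v$ beeps with some probability $p_v$. We call this beep a *bid*. Given the past, the bids of a step are independent. For inactive nodes we set $p_v=0$.
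3. **Second exchange.** A bidder with no bidding neighbor joins the MIS and beeps again. Its active neighbors are *inhibited*. Nodes that join or are inhibited become inactive for good.
4. **Free counting.** At the start of every step each active node is told $d_v$, its number of active neighbors. This is our addition to the model of [2].

The *running time* is the number of steps until no node is active. At that point the nodes that joined form an MIS.

A *degree rule* sets $p_v=p(d_v)$ for a function $p:\{0,1,2,\dots\}\to[0,1]$, which may depend on $n$. For $K\ge1$, an algorithm is *$K$-balanced* if in every step, every active node with $d_v\ge1$ has

$$\frac{1}{Kd_v}\le p_v\le\frac{K}{d_v}.$$

Subject to this condition, $p_v$ may depend on the graph, on $v$, and on the entire history of all nodes.

We use the following Chernoff bounds. If $Z$ is a sum of independent variables with values in $[0,b]$ and $\mathbb EZ\le\mu$, then

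$$\Pr[Z\ge2\mu]\le e^{-\mu/(3b)},\qquad \Pr[Z\le \mathbb EZ/2]\le e^{-\mathbb EZ/(8b)}.\tag{1}$$

# 4 An MIS algorithm for nodes that count their neighbors

Throughout this section $p(0)=1$ and $p(d)=1/(2d)$ for $d\ge1$.

**Theorem 1** *On a graph with $n$ nodes and maximum degree at most $\Delta$, where $4\le\Delta\le n$, this rule terminates in $O(\log n\log\Delta/(\log\log\Delta)^2)$ steps with probability at least $1-1/n$. In particular, $O((\log n/\log\log n)^2)$ steps suffice on every graph.*

The idea is that in a step in which few nodes are inhibited, most nodes lose almost all of their neighbors. A node can be inhibited only once, so most steps are of this kind. A node of degree at most $\Delta$ cannot survive many such losses.

Fix a step and the history before it. Isolated active nodes join at once and affect no one. Let $V$ be the set of active nodes of positive degree. Sums over nodes range over $V$. Let $\kappa$ be the expected number of nodes inhibited in the step. For $S\subseteq V$ put

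$$L_S(v)=\sum_{u\in N(v)\cap S}p_u,\qquad L(v)=L_V(v).$$

Since $p_ud_u=1/2$, we have

$$\sum_v L_S(v)=|S|/2.\tag{2}$$

**Lemma 1** *Suppose that every node of $S$ has probability at least $q$ of having no bidding neighbor. Then $v$ is inhibited with probability at least $q(1-e^{-L_S(v)})$.*

**Proof.** Order $N(v)\cap S$. It contains a bidder with probability at least $1-e^{-L_S(v)}$. Condition on $u$ being the first bidder in this order. This forces some nodes to be silent and leaves the remaining neighbors of $u$ unconditioned. Hence $u$ joins with conditional probability at least $q$. ∎

**Lemma 2** $\sum_v\min\{1,L(v)\}\le16\kappa$.

**Proof.** Call the sum $M$. Let $S=\{v:L(v)\le1\}$ and $H=V\setminus S$, so that $|H|\le M$. As $1-p\ge4^{-p}$ for $p\le1/2$, Lemma 1 applies to $S$ with $q=1/4$. Using $1-e^{-x}\ge\min\{1,x\}/2$ and summing over $v$, we get $\sum_v\min\{1,L_S(v)\}\le8\kappa$. By (2),

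$$M\le 8\kappa+\sum_vL_H(v)=8\kappa+|H|/2\le8\kappa+M/2.\qquad∎$$

Let $d'_v$ be the number of active neighbors of $v$ after the step, with $d'_v=0$ if $v$ becomes inactive.

**Lemma 3** *For every $0<\delta\le1$,*
$$\mathbb E\sum_v \frac{d'_v}{d_v}\le\delta|V|+\frac{48\kappa}{\delta}.$$

**Proof.** Let $Q=\{v:L(v)\le\delta\}$. By Lemma 2, at most $16\kappa/\delta$ nodes lie outside $Q$, and each contributes at most 1. For the other nodes,

$$\sum_{v\in Q}\frac{d'_v}{d_v}\le\sum_{u\text{ not inhibited}}\ \sum_{v\in N(u)\cap Q}\frac1{d_v}=\sum_{u\text{ not inhibited}}2L_Q(u).$$

Lemma 1 applies to $Q$ with $q=1-\delta$. So $u$ escapes inhibition with probability at most $\delta+e^{-L_Q(u)}$. By (2), the inequality $xe^{-x}\le\min\{1,x\}$ and Lemma 2, the last sum has expectation at most

$$\delta|Q|+2\sum_u\min\{1,L(u)\}\le\delta|V|+32\kappa.$$

Adding the two contributions proves the lemma. ∎

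**Lemma 4** *If $\nu$ active nodes have positive degree, then $\tau\ge1$ steps later the expected number of such nodes is at most $49\,\nu\,\Delta^{1/\tau}/\sqrt\tau$.*

**Proof.** Apply Lemma 3 to each of the $\tau$ steps with $\delta=1/\sqrt\tau$. In every step $|V|\le\nu$, and at most $\nu$ nodes are inhibited in all the steps together. The sum of the ratios $d'_v/d_v$ over all nodes and steps therefore has expectation at most

$$\tau\delta\nu+48\nu/\delta=49\nu\sqrt\tau.$$

Consider a node that is active with positive degree at the end. The product of its $\tau$ ratios is at least $1/\Delta$. By the inequality of arithmetic and geometric means, their sum is at least $\tau\Delta^{-1/\tau}$. Dividing by this quantity gives the bound. ∎

**Proof of Theorem 1.** By increasing $\Delta$ if necessary, we may assume that it exceeds a large constant. Take $\tau=\lceil4\log\Delta/\log\log\Delta\rceil$. Then $\Delta^{1/\tau}\le(\log\Delta)^{1/4}$, so

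$$49\Delta^{1/\tau}/\sqrt\tau\le(\log\Delta)^{-1/5}.$$

After $\lceil10\log n/\log\log\Delta\rceil$ periods of $\tau$ steps, the expected number of active nodes of positive degree is at most $n\cdot n^{-2}$. If there are none, one more step finishes the execution. ∎

## 4.1 Message complexity

Like Algorithm 1 of [2], this rule uses a number of beeps proportional to the size of its output, with counting still regarded as free. The expected number of failed bids in a step is at most

$$\sum_vp_vL(v)=\sum_{uv}2p_up_v\le\sum_{uv}(p_u^2+p_v^2)=\sum_vd_vp_v^2=\frac12\sum_vp_v,$$

where $uv$ ranges over the edges between active nodes. So in expectation at least half of the bids succeed. Counting both exchanges, the expected number of beeps is at most three times the expected size of the MIS.

# 5 A round complexity lower bound

We first treat balanced algorithms. Section 5.4 reduces arbitrary degree rules to this case.

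**Theorem 2** *For all sufficiently large $n$ and all $K\ge1$, there is a graph with at most $n$ nodes on which every $K$-balanced algorithm takes at least*
$$\left\lfloor\frac{\log n}{54\log\lceil K\log n\rceil}\right\rfloor^2$$
*steps with probability at least $1-n^{-4}$.*

Set

$$r=\lceil K\log n\rceil^6,\qquad m=\left\lfloor\frac{\log n}{9\log r}\right\rfloor,\qquad\varepsilon=\frac1{\sqrt r}.$$

The claimed bound is $m^2$, and we may assume $m\ge1$. For large $n$,

$$48mK\le\sqrt r,\qquad 32m^2\le\sqrt r,\qquad \log^3n\le\sqrt r.\tag{3}$$

Intuitively, the graph consists of $m$ clocks, each of which runs for $m$ steps. Clock $i$ has a large class of nodes $X_i$ and smaller classes $Y_{ij}$ and $W_{ij}$. At its $j$th tick, most neighbors of a node in $X_i$ lie in $Y_{ij}$. A tiny fraction of $X_i$ joins the MIS and inhibits almost all of $Y_{ij}$. So the degrees in $X_i$ fall while its size barely changes.

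The class $W_{ij}$ holds back the next clock. Just before tick $j$ it loses most of its neighbors, which were in $Y_{i,j-1}$. Its bidding probability rises, and every node of $X_{i+1}$ now hears a bid from it. Its own nodes cannot join, because they all hear bids from $X_i$. Thus it blocks $X_{i+1}$ without inhibiting it. Luby's tie-breaking would defeat this mechanism, since the nodes of $X_{i+1}$ have the higher degree.

## 5.1 The graph

For $1\le i,j\le m$ put

$$s_i=8m+3-3i,\qquad a_{ij}=2i+3(m-j)+2.$$

Take disjoint classes of sizes

$$|X_i|=r^{s_i},\qquad|Y_{ij}|=r^{s_i-1},\qquad|W_{ij}|=r^{s_i-2}.$$

Each class is an independent set. There are at most $3m^2r^{8m}\le r^{9m}\le n$ nodes.

Edges occur only between *linked* classes. For linked $A$ and $B$, a node of $A$ will have about $D(A,B)$ neighbors in $B$. The table lists all the links, with $a=a_{ij}$.

| Larger class $A$ | Smaller class $B$ | $D(A,B)$ | $D(B,A)$ |
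|---|---|---|---|
| $X_i$ | $Y_{ij}$ | $r^{a}$ | $r^{a+1}$ |
| $X_i$ | $W_{ij}$ | $r^{a-1}$ | $r^{a+1}$ |
| $Y_{i,j-1}$ (for $j\ge2$) | $W_{ij}$ | $r^{a+2}$ | $r^{a+3}$ |
| $W_{ij}$ | $X_{i+1}$ (for $i<m$) | $r^{a+1}$ | $r^{a+2}$ |

In each row $|A|D(A,B)=|B|D(B,A)$. All values of $D$ lie between $r^3$ and $r^{5m}$. Every class has at least $r^{5m+1}$ nodes and at most $3m$ links.

**Lemma 5** *The edges can be chosen so that for every ordered pair of linked classes $A,B$ and every $v\in A$:*

1. *$D(A,B)/2\le|N(v)\cap B|\le2D(A,B)$.*
2. *$|N(v)\cap N(z)\cap B|\le2D(A,B)/r$ for every node $z\ne v$.*

**Proof.** For each link, include every possible edge independently with probability $D(A,B)/|B|=D(B,A)/|A|\le1/r$. The first count is binomial with mean $D(A,B)\ge r^3$. The second is binomial with mean at most $\mu=D(A,B)/r$, and $\mu\ge r^2$. By (1), each requirement fails with probability $e^{-\Omega(r^2)}$. There are at most $n^3$ requirements, so by (3) some outcome satisfies all of them. ∎

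Fix such a graph.

## 5.2 Which classes hear each other

Index the first $m^2$ steps by the pairs $(i,j)$ in lexicographic order. The classes $Y_{ij}$ and $W_{ij}$ are *live* up to and including step $(i,j)$. The class $X_i$ is live up to and including step $(i,m)$. Afterwards a class is *retired*. These definitions do not depend on the execution. Every live class is linked to a live class, and a retired $X$ class is linked only to retired classes.

At a given step, define the *nominal degree* of a live class $C$ by

$$g(C)=\max\{D(C,B):B\text{ is live and linked to }C\}.$$

For linked live classes $B$ and $C$, the ratio $D(B,C)/g(C)$ approximates the number of bids that a node of $B$ receives from $C$. We say that $C$ is *loud on* $B$ if this ratio is at least $r$, and *faint on* $B$ if it is at most $1/r$.

At step $(i,j)$, define the *position* of clock $h\ge i$ by $j_h=j$ if $h=i$, and $j_h=1$ if $h>i$.

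**Lemma 6** *At step $(i,j)$, for every $h\ge i$, the class $X_h$ is loud on $Y_{hj_h}$ and on $W_{hj_h}$. If $h<m$, then $W_{hj_h}$ is loud on $X_{h+1}$. In every other ordered pair of linked live classes, the first is faint on the second.*

**Proof.** If $C$ is smaller than $B$, then

$$\frac{D(B,C)}{g(C)}\le \frac{D(B,C)}{D(C,B)}=\frac{|C|}{|B|}\le\frac1r.$$

It remains to consider the effect of the larger class of each link on the smaller one. The table, together with $a_{h,\ell-1}=a_{h\ell}+3$ and $a_{h-1,\ell}=a_{h\ell}-2$, gives the following for $\ell\ge j_h$:

$$g(X_h)=r^{a_{hj_h}},\qquad g(Y_{h\ell})=r^{a_{h\ell}+1},\qquad g(W_{h\ell})=\begin{cases}r^{a_{h\ell}+1}&\ell=j_h,\\ r^{a_{h\ell}+3}&\ell>j_h.\end{cases}$$

For $g(X_h)$, note that a class $W_{h-1,\ell}$ can be live only if $h>i$. In that case $j_h=1$ and $D(X_h,W_{h-1,\ell})=r^{a_{h\ell}}\le r^{a_{h1}}$. The ratios are now as follows.

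* For $X_h$ on $Y_{h\ell}$ or on $W_{h\ell}$, the ratio is $r^{1-3(\ell-j_h)}$.
* For $Y_{h,\ell-1}$ on $W_{h\ell}$, it is $r^{a_{h\ell}+3}/r^{a_{h\ell}+4}=1/r$.
* For $W_{h\ell}$ on $X_{h+1}$, it is $r$ if $\ell=j_h$ and $1/r$ if $\ell>j_h$. ∎

Apart from the pairs that end in $Y$ classes, the loud pairs form the path

$$X_i\to W_{ij}\to X_{i+1}\to W_{i+1,1}\to X_{i+2}\to\cdots.$$

No class is loud on $X_i$. Every other class that is loud on something has a class that is loud on it.

## 5.3 The execution

A retired class need not vanish entirely, because a node that bids cannot be inhibited in that step. We therefore maintain the following two conditions at the start of step number $t$, for $1\le t\le m^2$.

**(A)** Every node has at most $r^2$ active neighbors in each retired $Y$ or $W$ class.

**(B)** If $B$ is live and $A$ is linked to $B$, then every node of $A$ that has not joined the MIS has at least $\big(\tfrac12-4\varepsilon(t-1)\big)D(A,B)$ active neighbors in $B$.

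In (B) the class $A$ may be retired, and the node may have been inhibited. By (3), the quantity in (B) is at least $D(A,B)/4$. Both conditions hold for $t=1$ by Lemma 5.

**Lemma 7** *Assume (A) and (B), and let $B$ be live.*

1. *Every active $u\in B$ has $\dfrac1{6mKg(B)}\le p_u\le\dfrac{4K}{g(B)}$.*
2. *If $C$ is loud on $B$, then any set of at least $D(B,C)/8$ active nodes of $C$ contains a bidder with probability at least $1-e^{-\sqrt r}$.*
3. *For $u\in B$, let $F(u)$ consist of $u$ and its neighbors in all classes, live or retired, that are not loud on $B$. Then $\sum_{z\in F(u)}p_z\le\varepsilon$.*

**Proof.** By (B), $d_u\ge g(B)/4$. Each of the at most $3m$ linked classes contributes at most $2g(B)$ to $d_u$, by Lemma 5 if it is live and by (A) if it is retired. Balance gives part 1.

The probabilities in part 2 therefore sum to at least $r/(48mK)\ge\sqrt r$, which proves that part.

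In part 3, a faint class $C$ contributes at most $2D(B,C)\cdot4K/g(C)\le8K/r$. A retired class contains at most $r^2$ active neighbors of $u$. By (B), each of them has at least $r^3/4$ active neighbors in $B$, so this class contributes at most $4K/r$. Finally $p_u\le4K/r^3$. The total is at most $(3m+1)\cdot8K/r\le\varepsilon$. ∎

**Lemma 8** *Let $t<m^2$. Given any history for which (A) and (B) hold at step $t$, they hold at step $t+1$ with probability $1-O(nm)\,e^{-\sqrt r/3}$.*

**Proof.** Let the step be $(i,j)$. The history fixes all the probabilities, and the bids are independent. For $u$ in a live class, say that $z$ *disturbs* $u$ if $z\in F(u)$ and $z$ bids. We show that the following four events all occur with the stated probability.

**(E1)** *For every live $B$, every $A$ linked to $B$ and every $v\in A$, at most $4\varepsilon D(A,B)$ nodes of $N(v)\cap B$ are disturbed by nodes other than $v$.*

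Write $D=D(A,B)$. Give each $z\ne v$ the weight $c_z=|\{u\in N(v)\cap B:z\in F(u)\}|$. If $z\in B$ then $c_z\le1$, and otherwise Lemma 5 applies. In both cases $c_z\le2D/r$. By Lemmas 5 and 7, the total weight of the bidders has mean at most $2\varepsilon D$. By (1), it exceeds $4\varepsilon D$ with probability at most $e^{-\varepsilon r/3}=e^{-\sqrt r/3}$.

**(E2)** *If some class is loud on $B$, then every active node of $B$ has a bidding neighbor.*

By (B) and Lemma 7, this fails for a given node with probability at most $e^{-\sqrt r}$.

**(E3)** *Every active node of $Y_{ij}\cup W_{ij}$ that does not bid is inhibited.*

Reveal first the bids outside $X_i$, and call a node of $X_i$ *blocked* if it has a bidding neighbor. Since $X_i$ is independent, this is now determined. Let $v$ be an active node of $A\in\{Y_{ij},W_{ij}\}$ that does not bid, and put $D=D(A,X_i)$.

No class is loud on $X_i$, so every blocked node is disturbed by a node other than $v$. If more than $4\varepsilon D$ neighbors of $v$ in $X_i$ are blocked, then (E1) fails. Otherwise, as $4\varepsilon\le1/8$, at least $D/8$ of its neighbors in $X_i$ are active and unblocked. By Lemma 7, except with probability $e^{-\sqrt r}$ one of them bids. That node joins and inhibits $v$.

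**(E4)** *Every node has at most $r^2$ bidding neighbors in each of $Y_{ij}$ and $W_{ij}$.*

Let $B$ be either class, so that $g(B)=r^{a_{ij}+1}$. The table gives $D(A,B)\le r^{a_{ij}+2}$ for every $A$ linked to $B$. So a node has at most $8Kr\le r^2/2$ bidding neighbors in $B$ in expectation. By (1), the failure probability for a given node and class is at most $e^{-r^2/6}$.

A union bound over the $O(nm)$ requirements gives the claimed probability. Suppose now that all four events occur. By (E3), only bidders remain active in $Y_{ij}$ and $W_{ij}$, so (E4) gives (A) for these two classes. For classes retired earlier, (A) persists because no node becomes active again.

To prove (B), let $B$ be live at step $t+1$. Then $B$ is neither $Y_{ij}$ nor $W_{ij}$, so any class $C$ that is loud on $B$ at step $t$ differs from $X_i$. By Lemma 6 some class is loud on $C$, and by (E2) no node of $C$ joins.

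Hence a node $u\in B$ becomes inactive in this step only if some node of $F(u)$ joins. Let $v\in A$ be a node that has not joined by the end of the step. Each neighbor that it loses in $B$ is then disturbed by a node other than $v$. By (E1) there are at most $4\varepsilon D(A,B)$ of these, as required. ∎

**Proof of Theorem 2.** By Lemma 8 and (3), conditions (A) and (B) hold at the start of step $m^2$ with probability at least $1-O(nm^3)e^{-(\log^3n)/3}\ge1-n^{-4}$. At that step $X_m$ and $Y_{mm}$ are live. Take any edge between them. At least one of its endpoints has not joined, and by (B) that endpoint has an active neighbor. So the execution takes at least $m^2$ steps. ∎

**Comment:** If a $K$-balanced algorithm terminates in $O(\log n)$ steps with probability at least $1/2$ on all graphs with at most $n$ nodes, Theorem 2 forces $K=2^{\Omega(\sqrt{\log n})}$. In particular, the algorithm of [11] is not $K$-balanced for any $K=2^{o(\sqrt{\log n})}$.

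## 5.4 Arbitrary degree rules

**Theorem 3** *There is a constant $c>0$ such that for all sufficiently large $n$ there is a graph with $n$ nodes on which every degree rule takes at least $c(\log n/\log\log n)^2$ steps with probability at least $1-1/n$.*

**Proof.** Let $n'=\lfloor n^{1/3}\rfloor$ and $K=\log^3n$. Take the graph of Theorem 2 for $n'$ and $K$. Add $\lceil\log n\rceil$ disjoint cliques of each size $2,\dots,n'$, and enough isolated nodes to reach $n$ nodes.

Suppose first that $1/K\le d\,p(d)\le K$ for all $1\le d<n'$. Then the rule is $K$-balanced on the graph of Theorem 2. It takes $\Omega((\log n/\log\log n)^2)$ steps with probability at least $1-(n')^{-4}\ge1-1/n$.

Otherwise choose $1\le d<n'$ for which $x=d\,p(d)$ lies outside $[1/K,K]$. A clique of size $d+1$ stays unchanged until exactly one of its nodes bids. In each step this has probability

$$(d+1)\,p(d)\,(1-p(d))^d\le2xe^{-x}\le2/K.$$

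So one such clique finishes within $\log^2n$ steps with probability at most $2/\log n$. All $\lceil\log n\rceil$ copies do so with probability at most $1/n$. ∎

# 6 A lower bound when the initial network is known

The gain in Theorem 1 depends on the degrees being kept up to date. Suppose instead that each node sees the whole initial graph, and its own position up to automorphism, and then commits to a sequence of bidding probabilities. This makes the hard graphs of [2] and [11] easy. On a vertex-transitive graph, however, all nodes choose the same sequence, and the following theorem applies.

**Theorem 4** *For $m\ge2$ and $n=64^m$ there is a vertex-transitive graph with $n$ nodes with the following property. If all active nodes bid with a preset probability $p_t$ in step $t$, then with probability at least $1-\exp(-n^{1/6})$ some node is still active after $T=\lfloor m(m-1)/8\rfloor=\Omega(\log^2n)$ steps.*

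**Proof.** Let $H$ have node set $\mathbb Z_4^m$. Two words are adjacent if their entries at the first coordinate where they differ have different parity. Translations are automorphisms of $H$. Our graph is the disjoint union of $16^m$ copies of $H$.

Fix one copy, and let $z$ be its all-zero word. For $1\le j<m$, let $C_j$ be the set of words that begin with $j-1$ zeros followed by a 2. The set $C_j$ is disjoint from $N(z)\cup\{z\}$, and every node outside $C_j$ with a neighbor in $C_j$ lies in $N(z)$. The parity of coordinate $j+1$ splits $C_j$ into two completely joined halves, each of size $4^{m-j}/2$.

Toss a coin for every node in every step, whether or not the node is active. As in [2], say that $C_j$ *fails* in a step if the coins select a bidder in both halves or in neither. With $u_j=(1-p_t)^{4^{m-j}/2}$, this has probability

$$1-2u_j(1-u_j)\ge e^{-4u_j(1-u_j)}.$$

Since $u_{j-1}=u_j^4$, a telescoping sum gives $\sum_ju_j(1-u_j)\le\sum_j(u_j-u_j^4)\le1$. Summing over the steps and averaging over $j$, we find a $j$ for which $C_j$ fails in all $T$ steps with probability at least $e^{-4T/(m-1)}\ge e^{-m/2}$.

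Let $\sigma$ be the first step in which a node of the copy joins, and let $\pi=\Pr[\sigma\le T]$. By transitivity, with probability at least $4^{-m}\pi$ we have $\sigma\le T$ and $z$ joins at step $\sigma$.

The event that $\sigma=t$ and $z$ joins at step $t$ depends only on the earlier coins and on the coins of $N(z)\cup\{z\}$ at step $t$. It is therefore independent of the coins of $C_j$ in steps $t,\dots,T$. On this event, all outside neighbors of $C_j$ are inhibited at step $t$. If $C_j$ also fails in steps $t,\dots,T$, then all of its nodes stay active.

The copy is thus unfinished after $T$ steps with probability at least

$$1-\pi+\pi4^{-m}e^{-m/2}\ge8^{-m}.$$

The copies are independent, so all of them finish with probability at most $\exp(-2^m)=\exp(-n^{1/6})$. ∎

# 7 Conclusions and future work

Ignorance of the degrees explains little of the running time of the fly algorithms. With preset schedules, a full map of the initial network saves only a constant factor in the worst case. Replacing the schedule by the best function of the current degree saves a factor of $\Theta((\log\log n)^2)$. The $O(\log n)$ bounds of [9] and [11] rest on something else: the first on settling collisions by priority, and the second on probabilities that can be very far from the inverse degree.

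We leave open the complexity of rules $p(t,d)$ that depend on both the step number and the current degree. Theorem 2 applies when such a rule is balanced, but a general rule can silence selected ranges of degrees in each step. We do not know whether this is enough to reach $O(\log n)$ steps.
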